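# FROM CONFLICT AVOIDANCE TO OVERFITTING: A LOWER BOUND FOR ZEROTH-ORDER LEARNING WITH MANY OBJECTIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic weighting methods for multi-objective learning (MOL) adjust the weights of the objectives to avoid conflicts. For smooth strongly convex losses, the $O(n^{-1/2})$ generalization guarantee of the zeroth-order method SZMOD requires almost frozen weights. We show that releasing them has a real statistical cost.

For every large sample size $n$ and condition number $\kappa\ge4$, we construct a problem with $\Theta(n)$ objectives in dimension $d=\Theta(n)$. We run SZMOD with smoothing constant $v=1/(nd)$, model step $\alpha\le c/(n\log n)$ and weight step $C\alpha\log^3n\le\gamma\le1$. With high probability it solves the training problem to accuracy $O(v\sqrt d)$, yet its Pareto stationarity population risk stays at $\Omega(\min\{1,\kappa/\sqrt n\})$. The cause is finite-difference error amplified by the weights: from the same initial point, either exact gradients or fixed weights remove the failure. The lower bound extends to every weighting rule whose cumulative distance to the conflict-avoidant direction is at most $n^{-C}$.

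For sufficiently small $v$ and $\alpha$ and $\kappa\le\sqrt n$, the resulting generalization lower bound is tight up to $\sqrt{\log n}$. Fixed weights, with small $v$ and $\alpha$, attain risk $O(n^{-1/2}+\kappa/n)$. With many objectives, conflict avoidance therefore raises the worst-case sample size needed for a small constant risk from $O(\kappa)$ to $\Omega(\kappa^2)$.

## 1 INTRODUCTION

In multi-objective learning, one model is trained against several criteria. Given a sample $S=\{z_i\}_{i=1}^n$ and losses $f_{z,m}$, the training problem is

$$\min_{x\in\mathbb R^d}F_S(x):=[f_{S,1}(x),\dots,f_{S,M}(x)],\qquad f_{S,m}=\frac1n\sum_{i=1}^nf_{z_i,m}.\tag{1}$$

MGDA (Désidéri, 2012) and its stochastic variants MoCo (Fernando et al., 2023) and MoDo (Chen et al., 2024) reweight the gradients to follow a conflict-avoidant (CA) direction. In experiments, such methods often fail to beat fixed weights on test data (Kurin et al., 2022; Xin et al., 2022). Chen et al. (2024) propose a trade-off between optimization, generalization and conflict avoidance as the explanation. They prove upper bounds on the risk and lower bounds on uniform stability. Neither kind of bound shows that the risk is actually larger.

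For black-box problems, *From Conflicts to Convergence* (Anonymous, n.d.) introduces SZMOD, which replaces the gradients in MoDo by forward differences. That paper observes that the estimation error enters the weights as well as the model, and may be amplified there. Its strongly convex generalization bound needs a weight step $\gamma=O(1/T)$ over $T$ iterations and a smoothing constant $v\le1/(nd)$. Its bound on the CA error is small only when $\gamma T$ is large. This leaves open whether generalization survives when the weights move fast enough to avoid conflicts.

The closest lower bounds come from single-objective convex learning. Feldman (2016) uses nearly orthogonal vectors to build empirical minimizers that overfit. Amir et al. (2021) show that gradient descent can overfit, and Schliserman et al. (2024) steer it to one of Feldman's minimizers by storing the sample in the iterate and decoding it. We borrow both the code and the storage idea. Those algorithmic lower bounds rely on losses that are highly nonsmooth at the scale of one step. On smooth strongly convex losses, small gradient steps are contractions (Hardt et al., 2016). Stability analyses of zeroth-order methods likewise recover first-order bounds once the smoothing constant is polynomially small (Nikolakakis et al., 2022).

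We construct a smooth strongly convex problem on which the weights undo this contraction. To our knowledge, it gives the first proof that conflict-avoidant weighting has polynomially larger worst-case population risk than fixed weighting on this class.

- **Error amplification.** With $\Theta(n)$ objectives and a small model step, a ratio $\gamma/\alpha$ of order $\log^3(1/v)$ turns finite-difference error of size $v$ into population risk $\Omega(\min\{1,\kappa/\sqrt n\})$. This holds for $e^{-cn}\le v/2\le cn^{-3/2}$ (Theorems 1–3).
- **The limit of improvement.** For $\alpha\le1/L$, where $L$ is the smoothness constant, and sufficiently small $v$, every weighting rule has generalization error $O(\kappa\sqrt{\log(nM)/n})$ (Theorem 4). The lower bound holds for every rule that tracks the CA direction to a sufficiently small inverse-polynomial error (Theorem 5), so a more accurate weight update cannot avoid it.

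## 2 PRELIMINARIES

### 2.1 NOTATION

The sample is drawn i.i.d. from a distribution $\mathcal D$. We write $F_z=[f_{z,m}]_m$, $f_m=\mathbb E_zf_{z,m}$ and $F=[f_m]_m$. Gradient matrices have size $d\times M$, and $\Delta^M$ is the simplex. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants. Throughout, $n$ exceeds an absolute constant.

### 2.2 MEASURES OF MOL

The Pareto stationarity (PS) population risk, optimization error and generalization error are

$$R_{\rm pop}(x)=\min_{\lambda\in\Delta^M}\|\nabla F(x)\lambda\|,\qquad R_{\rm opt}(x)=\min_{\lambda\in\Delta^M}\|\nabla F_S(x)\lambda\|,\qquad R_{\rm gen}=R_{\rm pop}-R_{\rm opt}.$$

If $\lambda^*$ attains $R_{\rm opt}(x)$, the CA direction is $-\nabla F_S(x)\lambda^*$. The CA error is $\mathcal E_{\rm ca}(x,\lambda)=\|\nabla F_S(x)(\lambda-\lambda^*)\|^2$. Since $\nabla F_S(x)\lambda^*$ is the projection of $0$ onto a convex set,

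$$R_{\rm opt}(x)^2+\mathcal E_{\rm ca}(x,\lambda)\le\|\nabla F_S(x)\lambda\|^2.\tag{2}$$

### 2.3 ZEROTH-ORDER GRADIENT ESTIMATION

For $v>0$, let $\hat\nabla f(x)=\sum_{i=1}^dv^{-1}(f(x+ve_i)-f(x))e_i$. For $v=0$, let $\hat\nabla f=\nabla f$. SZMOD draws $z_{t,1},z_{t,2},z_{t,3}$ independently and uniformly from $S$ and sets

$$\lambda_{t+1}=\Pi_{\Delta^M}\big(\lambda_t-\gamma\hat\nabla F_{z_{t,1}}(x_t)^\top\hat\nabla F_{z_{t,2}}(x_t)\lambda_t\big),\tag{3}$$

$$x_{t+1}=x_t-\alpha\hat\nabla F_{z_{t,3}}(x_t)\lambda_{t+1}.\tag{4}$$

All three estimates use the coordinate estimator, which is the one defined in Anonymous (n.d.). We take constant steps and uniform $\lambda_0$. The case $v=0$ is MoDo with three independent samples and no weight regularizer. The case $\gamma=0$ is fixed weighting. A *weighting rule* is any way of choosing $\lambda_{t+1}\in\Delta^M$ in (4).

### 2.4 PROBLEM SETUP

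**Assumption 1.** *Each $f_{z,m}$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We write $\kappa=L/\mu$.*

**Assumption 2.** *$\|\nabla f_{z,m}(x)-\mu x\|\le G$ whenever $\|x\|\le G/\mu$.*

Assumption 2 fixes the scale of the gradients. It holds for a $G$-Lipschitz loss with a ridge penalty $\frac\mu2\|x\|^2$. Exact gradient steps with $\alpha\le1/L$ preserve the ball of radius $G/\mu$, and gradients there have norm at most $2G$.

Rescaling the variable and the losses preserves $\kappa$, so we normalize $\mu=3/4$ and $G=9$. The initial point is independent of the data and satisfies $\|x_0\|\le1$.

## 3 A HARD INSTANCE FOR BLACK-BOX MOL

The instance depends only on $n$, on $\kappa\ge4$, and on an integer $K\in[1,n]$. It records the training set, converts the record into a tiny multiple of a codeword, and lets the weights amplify that multiple. A fourth component penalizes the result on unseen data.

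**Constants and variables.** Let $\epsilon\le1/8$ be a small absolute constant, fixed in Appendix A. Put

$$\nu=2^{-13},\quad\Delta_*=2^{-22},\quad U_*=\frac{\epsilon\Delta_*^2}4,\quad D=\Big\lceil\frac{400}{U_*^2}\Big\rceil n,\quad r=\frac{\epsilon}{2^{11}n}.$$

The datum $z$ is uniform on $[2n]$. The model is $x=(s,q,y,u)$, where $s,q\in\mathbb R$, $y\in\mathbb R^{2n}$ and $u\in\mathbb R^{[D]\times\{+,-\}}$. The coordinate $s$ serves as a clock. Let $\delta_j=e_{j,+}-e_{j,-}$ and $\xi_j=\langle\delta_j,x\rangle$.

Choose codewords $\beta^B\in\{\pm1\}^D$, one for each $B\subseteq[2n]$, such that

$$|\langle\beta^B,\beta^{B'}\rangle|\le U_*D/8\qquad(B\ne B').\tag{5}$$

Fix a smooth compactly supported function $\sigma$ with $\sigma(t)=t$ on $[-2,2]$.

**Recording and encoding.** Fix smooth $[0,1]$-valued functions with these properties:

- $\chi_1=1$ on $(-\infty,\frac1{16}]$ and $\chi_1=0$ on $[\frac18,\infty)$.
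- $\chi_2$ is supported in $[\frac3{16},\frac38]$ and equals $1$ on $[\frac14,\frac5{16}]$.
- $\chi=1$ on $(-\infty,\frac1{16}]$ and $\chi=0$ on $[\frac19,\infty)$.

Let $Q_B=\{y:y_z\ge r\text{ for }z\in B,\ y_z\le0\text{ for }z\notin B\}$. Let $P_B$ project $u$ onto the coordinates $(j,-\beta_j^B)$, $j\in[D]$. Define

$$\mathrm{Rec}_z(x)=-\epsilon\chi_1(s)\sigma(y_z),\qquad\mathrm{Enc}(x)=\epsilon\chi_2(s)\sum_B\chi\Big(\frac{\mathrm{dist}(y,Q_B)^2}{r^2}\Big)\,r^2\sigma\Big(\frac{\|P_Bu\|^2}{2r^2}\Big).$$

The encoder stores a codeword in its curvature. At $u=0$ its gradient vanishes, but its forward differences do not.

**Amplification.** For $k=1,\dots,K+1$, set

$$\Delta_k=\Delta_*\max\{1/K,(1+\nu)^{-(K+1-k)/2}\},\qquad p_1=\tfrac12,\qquad p_{k+1}=p_k+16\Delta_k.$$

Then $\Delta_k^2\le\Delta_{k+1}^2\le(1+\nu)\Delta_k^2$. Also $\sum_k\Delta_k\le(2+4/\nu)\Delta_*$, so $p_{K+2}\le3/4$. Fix two smooth profiles:

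- $\phi$ is supported in $[3,14]$, with $0\le\phi\le4$ and $|\phi'|\le5$. It equals $4$ on $[4,5]$ and is nonincreasing afterwards. It is at least $1$ on $[4,12]$ and has slope $-1$ on $[8,10]$.
- $\psi$ is supported in $[0,16]$, with $|\psi|\le1$. It equals $-1$ on $[1,5]\cup[12,15]$ and $1$ on $[6,11]$.

For $k\le K$, let $\phi_k=\phi$ and $\psi_k=\psi$. Let $\phi_{K+1}$ agree with $\phi$ up to $5$ and equal $4$ afterwards. Let $\psi_{K+1}$ agree with $\psi$ up to $11$, decrease smoothly to $0$ on $[11,12]$, and vanish afterwards. Define

$$a_k(s)=\epsilon\Delta_k\phi_k\Big(\frac{s-p_k}{\Delta_k}\Big),\qquad a=\sum_ka_k,\qquad b(s)=\int_0^s\sum_k\epsilon\Delta_k\psi_k\Big(\frac{s'-p_k}{\Delta_k}\Big)ds'.$$

**Penalty.** Let $\mathbf n_B=\sum_j\beta_j^B\delta_j+\sqrt D\,e_q$, and define

$$\mathcal H_z=\{x:\langle\mathbf n_B,x\rangle\le U_*/2\text{ for all }B\not\ni z\},\qquad\ell_z(x)=\min_{x'}\Big\{\mathrm{dist}(x',\mathcal H_z)+\frac L4\|x-x'\|^2\Big\}.$$

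**Objectives.** There are $M=2D+1$ objectives in dimension $d=2D+2n+2$:

$$f_{z,0}=\tfrac12\|x\|^2-3s+\mathrm{Rec}_z+\mathrm{Enc}+\ell_z,\qquad f_{z,(j,\pm)}=f_{z,0}+b(s)\mp\sum_ka_k(s)\Delta_k\sigma(\xi_j/\Delta_k).\tag{6}$$

**Lemma 1.** *Codewords satisfying (5) exist, and the objectives (6) satisfy Assumptions 1 and 2.*

**Remark 1.** *Along the trajectory, the last term of (6) is $\mp a(s)\xi_j$. The CA direction decreases all active objectives at the same rate, so it tries to hold $a(s)\xi_j$ constant. Thus $|\xi_j|$ grows when $a$ falls. The term $b$ deactivates these objectives while $a$ rises again. Each cycle therefore multiplies a small $\xi$ by a constant greater than one.*

For $\rho\ge0$, we initialize every coordinate of $u$ at $\rho$ and all other coordinates at $0$. Put $\zeta=\rho+v/2$. Our conditions are

$$\textbf{(H0)}\ \ 0<\alpha\le\frac c{n\log n},\ \ \zeta\le cn^{-3/2};\qquad\textbf{(H1)}\ \ \zeta\ge e^{-cK};\qquad\textbf{(H2)}\ \ CK^3\alpha\le\gamma\le1.$$

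Let $t_1=\lfloor1/(64\alpha)\rfloor$. Let $\mathcal G$ be the event that every value in $S$ occurs at least $t_1/(2n)$ times among $z_{t,3}$, $t<t_1$. Under (H0), Chernoff's bound gives

$$\Pr(\mathcal G\mid S)\ge1-ne^{-t_1/(8n)}\ge1-1/n.$$

## 4 OPTIMIZATION ON THE HARD INSTANCE

We first show that SZMOD succeeds by both training criteria. All proofs are in the appendices.

**Theorem 1** (Optimization error and distance to the CA direction). *Run SZMOD on (6) under (H0)–(H2). On $\mathcal G$, for every $t\ge1/\alpha$,*

$$\sqrt{R_{\rm opt}(x_t)^2+\mathcal E_{\rm ca}(x_t,\lambda_t)}\le Ce^{-\alpha t}+v\sqrt d/2.$$

Under (H0), the last term is $O(1/n)$.

## 5 GENERALIZATION OF SZMOD

### 5.1 LOWER BOUND

**Theorem 2** (PS population risk). *Run SZMOD on (6) under (H0)–(H2). On $\mathcal G$, for every $t\ge1/\alpha$,*

$$R_{\rm pop}(x_t)\ge c\min\{1,\kappa/\sqrt n\}.$$

When $\rho=0$, this failure needs both finite differences and moving weights.

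**Theorem 3** (Removing either source of error). *Run SZMOD on (6) under (H0). Suppose that either $v=\rho=0$, or $\gamma=0$. On $\mathcal G$, for every $t\ge1/\alpha$,*

$$R_{\rm pop}(x_t)\le Ce^{-\alpha t}+v\sqrt d/2.$$

**Remark 2.** *For $v=1/(nd)$, we can take $K=O(\log n)$. At $T=\lceil1/\alpha\rceil$, Theorem 2 then applies with $\gamma T$ of order $\log^3n$. The CA bound of Anonymous (n.d., Theorem 1) contains the term $\sqrt{M\alpha/\gamma}$, so on this instance it asks for a far larger ratio $\gamma/\alpha$ than (H2) does. Theorem 2 does not contradict that paper's Theorem 4, which assumes $\gamma=O(1/T)$ and has constants depending on $M$ and $\kappa$.*

**Remark 3.** *Theorem 2 also permits $v=0$ with $\rho>0$, so it is a lower bound for MoDo as well. The success of exact gradients in Theorem 3 depends on the initial point. Forward differences have the same effect as shifting $u_0$ by $v/2$ in each coordinate.*

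### 5.2 UPPER BOUNDS

**Theorem 4.** *Consider any problem satisfying Assumptions 1 and 2.*

*(a) If $\alpha\le1/L$, every weighting rule satisfies*

$$\mathbb E\sup_t|R_{\rm gen}(x_t)|\le C\kappa\sqrt{\frac{\log(nM)}n}+C\kappa^2v\sqrt d.$$

*(b) If $\alpha\le1/(nL)$, fixed data-independent weights satisfy*

$$\frac1T\sum_{t<T}\mathbb ER_{\rm pop}(x_t)\le C\Big(\frac1{\sqrt n}+\frac\kappa n+\frac1{\sqrt{\alpha T}}+\kappa^2v\sqrt d\Big).$$

**Remark 4.** *Part (a) bounds the error over all reachable points, an approach used by Park et al. (2022). Their covering bound grows as the step size shrinks, so we use Gaussian width instead. Part (b) follows from standard stability arguments (Hardt et al., 2016; Lei, 2023) and is included for comparison.*

## 6 CONNECTION BETWEEN CONFLICT AVOIDANCE AND GENERALIZATION

One might hope to repair SZMOD by replacing (3) with a better estimate of the CA weights. The next theorem rules this out for all sufficiently accurate estimates. Define

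$$\mathcal C_T=\alpha\sum_{t<T}\sqrt{\mathcal E_{\rm ca}(x_t,\lambda_{t+1})}.$$

**Theorem 5** (Accurate conflict avoidance forces overfitting). *Run (4) on (6) with any weighting rule, under (H0) and (H1). On $\mathcal G$, for every $T\ge1/\alpha$,*

$$\mathcal C_T\le e^{-CK}\quad\Longrightarrow\quad R_{\rm pop}(x_T)\ge c\min\{1,\kappa/\sqrt n\}.$$

Exact MGDA weights have $\mathcal C_T=0$, so they are covered. We can now compare the methods at the same parameters.

**Corollary 1.** *Let $4\le\kappa\le\sqrt n$, and let $M$ and $d$ be as in Section 3. Set $x_0=0$, $v=1/(nd)$, $\alpha=n^{-2}$ and $T=n^3$. Write $\bar R=T^{-1}\sum_{t<T}\mathbb ER_{\rm pop}(x_t)$. Over problems satisfying Assumptions 1 and 2, the following hold.*

1. *Fixed weights always have $\bar R\le C/\sqrt n$.*
2. *For $C\alpha\log^3n\le\gamma\le1$, the worst-case $\bar R$ of SZMOD is at least $c\kappa/\sqrt n$. Its worst-case $\mathbb ER_{\rm gen}(x_T)$ lies between $c\kappa/\sqrt n$ and $C\kappa\sqrt{\log n/n}$.*
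3. *There is one problem on which every weighting rule with $T^{-1}\sum_{t<T}\mathbb E\mathcal E_{\rm ca}(x_t,\lambda_{t+1})\le n^{-C}$ has $\bar R\ge c\kappa/\sqrt n$.*

**Remark 5.** *At $\kappa=\sqrt n$, fixed weights have risk $O(n^{-1/2})$ on every problem, while these conflict-avoidant methods have constant worst-case risk.*

## 7 CONCLUSION

With many objectives, dynamic weights can amplify an exponentially small finite-difference error until it causes overfitting on a smooth strongly convex problem. In the regime of Corollary 1, the worst-case generalization error of SZMOD is $\kappa/\sqrt n$ up to a factor $\sqrt{\log n}$. No sufficiently accurate conflict-avoidant rule escapes the risk lower bound.

The construction uses $\Theta(n)$ objectives and constant steps, and its absolute constants are not optimized. The separation from fixed weights requires $\kappa$ to grow. We do not determine the dependence on $\kappa$ for a fixed number of objectives.

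## REFERENCES

I. Amir, T. Koren, and R. Livni. SGD generalizes better than GD (and regularization doesn't help). *COLT*, 2021.

Anonymous. From conflicts to convergence: A zeroth-order method for multi-objective learning. Manuscript under review, n.d.

L. Chen, H. Fernando, Y. Ying, and T. Chen. Three-way trade-off in multi-objective learning: Optimization, generalization and conflict-avoidance. *NeurIPS* 36, 2024. Extended version: arXiv:2305.20057.

J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *Comptes Rendus Mathématique*, 350, 2012.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

H. Fernando, H. Shen, M. Liu, S. Chaudhury, K. Murugesan, and T. Chen. Mitigating gradient bias in multi-objective learning: A provably convergent approach. *ICLR*, 2023.

M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

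V. Kurin, A. De Palma, I. Kostrikov, S. Whiteson, and M. P. Kumar. In defense of the unitary scalarization for deep multi-task learning. *NeurIPS*, 2022.

Y. Lei. Stability and generalization of stochastic optimization with nonconvex and nonsmooth problems. *COLT*, 2023. arXiv:2206.07082.

K. Nikolakakis, F. Haddadpour, D. Kalogerias, and A. Karbasi. Black-box generalization: Stability of zeroth-order learning. *NeurIPS*, 2022.

S. Park, U. Şimşekli, and M. Erdogdu. Generalization bounds for stochastic gradient descent via localized ε-covers. *NeurIPS*, 2022.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994.

M. Schliserman, U. Sherman, and T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058, 2024.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

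D. Xin, B. Ghorbani, A. Garg, O. Firat, and J. Gilmer. Do current multi-task optimization methods in deep learning even help? *NeurIPS*, 2022.

## A PROPERTIES OF THE INSTANCE

**Proof of Lemma 1.** Draw the codewords independently and uniformly. By Hoeffding's inequality and a union bound, (5) fails with probability at most $16^ne^{-U_*^2D/128}<1$.

Write $f_{z,m}=\frac12\|x\|^2-3s+\ell_z+\Psi_{z,m}$. We claim that $\nabla\Psi_{z,m}$ has norm and Lipschitz constant at most $C_0\epsilon$, where $C_0$ depends only on the fixed profiles. We check the three components.

- For the recorder, the claim is immediate.
- For the amplifier, different cycles have disjoint interiors. Within cycle $k$, each term is, up to a constant, $\epsilon\Delta_k^2$ times a fixed function of $((s-p_k)/\Delta_k,\xi_j/\Delta_k)$ with bounded first and second derivatives.
- For the encoder, the convex sets $Q_B$ are at mutual distance at least $r$, so the summands have disjoint supports. Squared distance to a convex set has a $2$-Lipschitz gradient, whose norm is twice the distance. Hence the factor in $y$ has value, gradient and almost-everywhere Hessian of orders $1$, $r^{-1}$ and $r^{-2}$. For the factor in $u$, the orders are $r^2$, $r$ and $1$. The product rule gives the claim.

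Fix $\epsilon=\min\{1/8,1/(4C_0)\}$. The function $\ell_z$ is a Moreau envelope of a convex $1$-Lipschitz function, so it is convex, $1$-Lipschitz and $L/2$-smooth. Thus $f_{z,m}$ is $3/4$-strongly convex, with smoothness at most $5/4+L/2\le L$. For $\|x\|\le12$, we have $\|\nabla f_{z,m}(x)-\mu x\|\le3+3+1+1/4\le9$. ∎

Throughout Appendices A–E, assume (H0) and work on $\mathcal G$. Let $A$ be the set of values in $S$, and put $\beta=\beta^A$ and $\bar a=4\epsilon\Delta_*=\max a$. Since $\Delta_1\ge\Delta_*/n$, our choices ensure

$$\begin{gathered}4\alpha\le\Delta_1,\quad v\le\min\{\Delta_1,r/4\},\quad\sqrt{2D}\,\zeta\le r,\quad v\sqrt D\le U_*/8,\\ D\zeta\le U_*/4\le2\bar a\le1,\quad D\Delta_1\ge200,\quad\epsilon D\ge1024.\end{gathered}\tag{7}$$

Decompose $\xi=U\beta/D+\xi^\perp$, where $U=\langle\beta,\xi\rangle$. Call $x$ *admissible* if $q\in[-v/2,0]$, $\|\xi\|_1\le2\bar a$ and $\|\xi^\perp\|\le1/D$. An admissible point has $|U|\le1$ and $\|\xi\|_\infty\le2/D$.

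**Lemma 2.** *Let $x$ be admissible.*

*(a) For $z\in A$, $\ell_z$ vanishes near $x$ and at every $x+ve_i$.*

*(b) If $U\le U_*/4$, every $\ell_z$ vanishes near $x$.*

*(c) If $U\ge U_*$, then $R_{\rm pop}(x)\ge c\min\{1,\kappa/\sqrt n\}$.*

*Proof.* For $B\ne A$, (5) gives $\langle\mathbf n_B,x\rangle\le U_*/8+D^{-1/2}\le U_*/4$. A shift by $ve_i$ adds at most $v\sqrt D\le U_*/8$. If $z\in A$, every constraint of $\mathcal H_z$ has $B\ne A$, which proves (a). Part (b) follows because also $\langle\mathbf n_A,x\rangle\le U$.

For (c), let $z\notin A$. We have $\langle\mathbf n_A,x\rangle\ge3U_*/4$ and $\|\mathbf n_A\|^2=3D$. Moreover, $\langle\mathbf n_A,\mathbf n_B\rangle=2\langle\beta^A,\beta^B\rangle+D\ge0$. Projecting $x$ onto the half-space indexed by $A$ therefore preserves all other constraints, and gives the projection onto $\mathcal H_z$. Hence

$$\mathrm{dist}(x,\mathcal H_z)\ge\frac{U_*}{4\sqrt{3D}},\qquad\nabla\ell_z(x)=\min\Big\{1,\frac L2\mathrm{dist}(x,\mathcal H_z)\Big\}\frac{\mathbf n_A}{\sqrt{3D}}.$$

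A fresh datum lies outside $A$ with probability at least $1/2$. So every population objective satisfies

$$\partial_qf_m(x)\ge\frac1{2\sqrt3}\min\Big\{1,\frac{LU_*}{8\sqrt{3D}}\Big\}-\frac v2.$$

Every convex combination satisfies the same bound. Since $D=\Theta(n)$ and $v=O(n^{-3/2})$, (c) follows. ∎

## B RECORDING AND ENCODING

**The clock.** The penalty does not depend on $s$ or $y$, and $\|\nabla\Psi_{z,m}\|\le1/4$. So for every datum and every weight vector,

$$V:=-\langle e_s,\hat\nabla F_z(x)\lambda\rangle\in[1,4]\qquad\text{when }0\le s\le1.$$

For $s\ge3/4$, we have $V=3-v/2-s$. Thus $s_t$ is nondecreasing, and $s_t\ge1$ for $t\ge1/\alpha$. Whenever $s_t\le1$, we have $t\le1/\alpha$ and $(1-\alpha)^t\ge1/4$. A half-open subinterval of $[0,1]$ of length $l\ge4\alpha$ contains between $l/(8\alpha)$ and $l/\alpha+1$ of the values $s_t$.

**Lemma 3.** *Under any weighting rule, the following holds up to and including the first time with $s_t\ge1/2$. The iterate is admissible, $\xi_t=U_t\beta/D$, and $0\le U_t\le D\zeta$. At that time, $U_t\ge\zeta$.*

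*Proof.* We argue by induction on $t$, proving also that $y_t\in Q_A$ for $t\ge t_1$. By Lemma 2(a), the penalty contributes nothing. Since $a(s_t)=0$, the amplifier does not act on $u$.

If $\chi_2(s_t)\ne0$, then $t\ge t_1$, so $y_t\in Q_A$. As $v\le r/4$, the encoder's factor in $y$ equals $1$ for $B=A$ and $0$ for all other $B$, at every query point. The encoder therefore never changes $y$, and

$$y_{t+1,z}=(1-\alpha)y_{t,z}-\alpha v/2+\alpha\epsilon\chi_1(s_t)\mathbf 1\{z_{t,3}=z\}.$$

These coordinates stay in $[-v/2,\epsilon]$, where $\sigma$ is linear at all query points. For $z\notin A$, they are nonpositive. For $t<t_1$, we have $\chi_1(s_t)=1$, and $t_1\ge1/(128\alpha)$. So for $z\in A$ and $t\ge t_1$, the event $\mathcal G$ gives

$$y_{t,z}\ge\frac14\alpha\epsilon\frac{t_1}{2n}-\frac v2\ge2r-\frac v2\ge r.$$

Thus $y_t\in Q_A$.

Put $\tilde u=u+\frac v2\mathbf 1$, whose coordinates start at $\zeta$. While they lie in $[0,\zeta]$, (7) gives $\|u\|\le r$, so the encoder is quadratic in $u$ at all query points. One step multiplies $\tilde u_{j,\beta_j}$ by $1-\alpha$ and $\tilde u_{j,-\beta_j}$ by $1-\alpha-\alpha\epsilon\chi_2(s_t)$. Both stay in $[0,\zeta]$, and

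$$\beta_j\xi_{t,j}=\zeta\Big[(1-\alpha)^t-\prod_{i<t}\big(1-\alpha-\alpha\epsilon\chi_2(s_i)\big)\Big]\in[0,\zeta].$$

This expression does not depend on $j$. Also $q_{t+1}=(1-\alpha)q_t-\alpha v/2$, so admissibility is preserved.

At least $1/(128\alpha)$ steps have $\chi_2(s_i)=1$. Since $1-\alpha-\alpha\epsilon\chi_2\le(1-\alpha)(1-\alpha\epsilon\chi_2)$, the final value satisfies

$$U_t\ge\tfrac14D\zeta(1-e^{-\epsilon/128})\ge D\zeta\epsilon/1024\ge\zeta.\qquad∎$$

## C AMPLIFICATION

Let $t_2$ be the first time with $s_t\ge3/8$. From then on, the recorder and encoder vanish at all query points. Let $\hat a$ and $\hat b$ be the forward differences of $a$ and $b$, or their derivatives if $v=0$.

At an admissible point, $|\xi_j|+v<2\Delta_1$, so the amplifier is linear in $\xi$. By Lemma 2(a), all training data then give the same matrix $\hat G=\hat\nabla F_z(x)$. Its columns are

$$g_0=x+\tfrac v2\mathbf 1-3e_s,\qquad g_{j,\pm}=g_0+(\hat b\mp\hat a\xi_j)e_s\mp a\delta_j.\tag{8}$$

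For a weight vector, put $w=\sum_{j,\pm}\lambda_{j,\pm}$ and $\vartheta_j=\lambda_{j,+}-\lambda_{j,-}$. The possible pairs are exactly those with $\|\vartheta\|_1\le w\le1$. From (8),

$$V=3-s-\tfrac v2-\hat bw+\hat a\langle\vartheta,\xi\rangle,\qquad\xi_{t+1}=(1-\alpha)\xi_t+2\alpha a(s_t)\vartheta_{t+1}.\tag{9}$$

The conditions $\|\xi\|_1\le2\bar a$ and $q\in[-v/2,0]$ are therefore preserved. To maintain admissibility, it suffices to control $\xi^\perp$.

For $k\le K$, *cycle $k$* consists of the steps with $s_t\in[p_k,p_{k+1})$. Cycle $K+1$ consists of all later steps. Let $U^{(k)}$ be the value of $U$ on entering cycle $k$. Within that cycle, write

$$\tau=(s_t-p_k)/\Delta_k,\qquad\eta=\epsilon\Delta_k,\qquad N=\Delta_k/(8\alpha).$$

Each unit interval of $\tau$ in $[0,16]$ contains at least $N$ steps. The range $0\le\tau<16$ contains at most $17\Delta_k/\alpha$ steps. Over this range, the factors $1-\alpha$ have product at least $1-17\Delta_k\ge1-\nu$.

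Let $t_3\le1/\alpha$ be the first time in cycle $K+1$ with $\tau\ge7$.

**Lemma 4.** *Assume (H1). Suppose that, from the start of cycle 1 until $t_3$,*

$$U_{t+1}=(1-\alpha)U_t+2\alpha a(s_t)\theta_{t+1}+\varepsilon_t,\qquad J:=\sum_t|\varepsilon_t|\le\nu\min\{\zeta,\epsilon\Delta_1^2\}.$$

*Suppose also that:*

*(i) $\theta_{t+1}\ge0$ as long as $U$ has been nonnegative through time $t$.*

*(ii) For $k\le K$, if $U_t\ge U^{(k)}/2>0$ throughout cycle $k$, then at least $N/2$ steps with $\tau\in[8,9)$ have $\theta_{t+1}\ge\bar\theta_k/2$, where $\bar\theta_k=\min\{1,\epsilon U^{(k)}/(64\eta^2)\}$.*

*Then $U_{t_3}\ge2U_*$.*

*Proof.* We show by induction that $U^{(k)}\ge\min\{(1+\nu)^{k-1}\zeta,\epsilon\Delta_k^2\}$. Lemma 3 gives the case $k=1$.

Put $X=\min\{U^{(k)},\epsilon\Delta_k^2\}$, so that $J\le\nu X$. By (i), throughout cycle $k$ we have $U_t\ge(1-\nu)U^{(k)}-J\ge U^{(k)}/2$. On $[8,9)$ we have $a\ge\eta$. After damping, the steps in (ii) therefore contribute at least

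$$\frac12\cdot\frac N2\cdot\alpha\eta\bar\theta_k=\frac1{32}\min\Big\{\epsilon\Delta_k^2,\frac{U^{(k)}}{64}\Big\}\ge4\nu X.$$

Hence $U^{(k+1)}\ge(1-\nu)X-\nu X+4\nu X\ge(1+\nu)X$. Since $\Delta_{k+1}^2\le(1+\nu)\Delta_k^2$, the induction closes.

By (H1), $(1+\nu)^K\zeta\ge1$, so $U^{(K+1)}\ge\epsilon\Delta_*^2=4U_*$. By (i), at least half of this remains at time $t_3$. ∎

## D PROOFS OF THEOREMS 1–3

**Reduction to three scalars.** Before $t_2$, the columns of each estimated gradient matrix coincide. Adding a multiple of $\mathbf 1$ does not affect projection onto the simplex, so the weights remain uniform. At time $t_2$, the state therefore has the form

$$\xi=U\beta/D,\qquad\lambda_{j,\pm}=\frac{w\pm\theta\beta_j}{2D},\qquad|\theta|\le w\le1,\tag{10}$$

with $\theta=0$ and $U\ge0$.

Suppose that (10) holds at time $t$. With $V$ evaluated at $\lambda_t$, (8) gives

$$\langle g_{j,\pm}-g_0,\hat G\lambda_t\rangle=-\hat bV\mp\frac{\beta_j}D\big[(a-\hat aV)U-2a^2\theta\big].$$

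Shift the argument of the projection in (3) by a multiple of $\mathbf 1$ so that its entries sum to one. The result has the form (10), without the inequalities, with parameters

$$\tilde w=w+\frac{2D}M\gamma\hat bV,\qquad\tilde\theta=(1-4\gamma a^2)\theta+2\gamma(a-\hat aV)U.\tag{11}$$

Projection onto the simplex preserves equality of coordinates. Together with (9), this shows that (10) holds at time $t+1$. In particular, all iterates are admissible.

The squared distance between two weight vectors of this form is $[M(w-\tilde w)^2+(\theta-\tilde\theta)^2]/(2D)$. Minimizing first over $\theta$ and then over $w$ gives the next state:

$$w^+=\mathrm{clip}_{[0,1]}\max\Big\{\tilde w,\frac{M\tilde w+|\tilde\theta|}{M+1}\Big\},\quad\theta^+=\mathrm{clip}_{[-w^+,w^+]}\tilde\theta,\quad U^+=(1-\alpha)U+2\alpha a\theta^+.\tag{12}$$

**Switching the objectives off and on.** Now assume (H1) and (H2). Since $\Delta_k\ge\Delta_*/K$, (H2) gives $\gamma\eta^2N\ge4$. Since $v\le\Delta_1$, a forward difference looks ahead by at most one unit of $\tau$. Consequently:

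- $\hat b=-\eta$ on $[1,4]$, and $\hat b=\eta$ on $[6,10]$.
- $\hat a\le0$ outside $(2,4)$.
- In cycles $k\le K$, $\hat a=-\epsilon$ on $[8,9]$.

When $\hat b=-\eta$, we have $\tilde w\le w-\gamma\eta/2$. Also $|a-\hat aV|\le24\epsilon$, so (7) gives $|\tilde\theta|\le w+48\gamma\epsilon\le w+\gamma M\eta/8$. By (12),

$$w^+\le\max\{0,w-\gamma\eta/4\}.$$

Thus $w$ reaches $0$ during $[1,2)$, and $w^+=\theta^+=0$ at all steps in $[2,4]$. At every other step, $\hat aV\le0$, so (11) preserves $\theta,U\ge0$. This verifies condition (i) of Lemma 4.

When $\hat b=\eta$, we have $w^+\ge\min\{1,w+\gamma\eta/2\}$. Thus $w$ reaches $1$ during $[6,7)$ and stays there through $\tau=10$.

**Growth.** Assume the premise of (ii), and put $\omega=64\gamma\eta^2\le1$. On $[8,9)$, we have $a\le4\eta$, so

$$\theta^+\ge\min\{1,(1-\omega)\theta+\gamma\epsilon U^{(k)}\}\ge(1-\omega)\theta+\omega\bar\theta_k.$$

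After $i\ge1/\omega$ such steps, $\theta\ge\bar\theta_k/2$. Since $1/\omega\le N/256$, condition (ii) holds. Lemma 4 with $\varepsilon_t=0$ gives $U_{t_3}\ge2U_*$.

**Proof of Theorem 2.** From $t_3$ onward, $a=\bar a$, $\hat a=0$ and $\hat bV\ge0$, so $w$ stays at $1$. Put $W=2\bar a\theta$ and $\omega=4\gamma\bar a^2$. By (H2), $\omega\in[\alpha,1]$. Because $0\le U\le2\bar a$, the update of $\theta$ is not clipped, and

$$W^+=(1-\omega)W+\omega U,\qquad U^+=(1-\alpha)U+\alpha W^+.$$

The quantity $\omega U+\alpha(1-\omega)W$ is conserved. The difference $U-W$ is multiplied by $(1-\alpha)(1-\omega)$ at each step. Hence $U_t$ moves monotonically to a limit of at least $\omega U_{t_3}/(\omega+\alpha)\ge U_*$. Thus $U_t\ge U_*$ for all $t\ge t_3$, and Lemma 2(c) applies. ∎

**Proof of Theorem 1.** For $t\ge1/\alpha$, we have $\hat a=\hat b=0$. The component of $\hat G\lambda_t$ in the span of the $\delta_j$ has norm $|U_t-W_t|/\sqrt{2D}$. Its orthogonal component is that of $g_0$, which is multiplied by $1-\alpha$ at each step.

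Both components are bounded by an absolute constant at time $\lceil1/\alpha\rceil$. Indeed, $0\le s\le3$, $|q|\le v/2$, $\|y+\frac v2\mathbf 1\|_1\le\epsilon+nv$, and $0\le\tilde u_{j,+}+\tilde u_{j,-}\le2\zeta$. It follows that $\|\hat G\lambda_t\|\le Ce^{-\alpha t}$. Finally, $\nabla F_S(x_t)\lambda_t=\hat G\lambda_t-\frac v2\mathbf 1$, and (2) completes the proof. ∎

**Proof of Theorem 3.** Equations (10)–(12) use only (H0). If $v=\rho=0$, they give $U_t=\theta_t=0$. If $\gamma=0$, they give $\theta_t=0$ and $0\le U_t\le D\zeta$. In both cases, Lemma 2(b) applies. For $t\ge1/\alpha$, the population gradient $\nabla f_0(x_t)$ equals $g_0-\frac v2\mathbf 1$. The vector $g_0$ is bounded as above and is multiplied by $1-\alpha$ at each step. ∎

## E PROOF OF THEOREM 5

**The CA direction.** Consider an admissible point with $s\ge3/8$. By (8) with exact derivatives, the CA weights minimize

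$$(3-s-b'w+a'\langle\vartheta,\xi\rangle)^2+\tfrac12\|\xi-2a\vartheta\|^2\qquad\text{over }\|\vartheta\|_1\le w\le1.$$

Let $(w^*,\vartheta^*)$ be a minimizer, and let $V^*$ be the value inside the first square. If $s\le1$, then $V^*\in[1,4]$. By first-order optimality, the same pair minimizes the convex function

$$-V^*b'w-(a-a'V^*)\langle\vartheta,\xi\rangle+a^2\|\vartheta\|^2.\tag{13}$$

If $b'=-\eta$, then (13) is at least $w(\eta-48\epsilon/D)$. By (7), this forces $w^*=0$ and $\vartheta^*=0$.

Call a step *active* if $\tau\in(5,12)$ in a cycle $k\le K$, or if $\tau>5$ in cycle $K+1$. At every other step, $a=0$ or $b'=-\eta$, so $a\vartheta^*=0$. At an active step, $a\ge\eta$ and $a'\le0$, and (13) gives

$$\vartheta^*=\Pi_{\{\|\cdot\|_1\le w^*\}}(h\xi),\qquad h=\frac{a-a'V^*}{2a^2}>0.$$

When $b'\ge0$, this formula holds with $w^*=1$. Moreover, $2ah\le1+\Lambda_t$, where $\Lambda_t=20/\Delta_k$ in cycle $k\le K$ and $\Lambda_t=0$ otherwise. The bound on cycle lengths gives $\sum_t\alpha\Lambda_t\le340K$.

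Define $\theta_{t+1}=\mathrm{clip}_{[-w^*,w^*]}(hU_t)$ at active steps, and $\theta_{t+1}=0$ otherwise. Projection onto the $\ell_1$ ball is nonexpansive and sends $hU_t\beta/D$ to $\theta_{t+1}\beta/D$. Therefore, at every step,

$$2a\|\vartheta^*-\theta_{t+1}\beta/D\|\le(1+\Lambda_t)\|\xi_t^\perp\|.\tag{14}$$

**Perturbation.** Write $\mathcal E_t=\mathcal E_{\rm ca}(x_t,\lambda_{t+1})$. The components along the $\delta_j$ give $2a\|\vartheta_{t+1}-\vartheta^*\|\le\sqrt{2\mathcal E_t}$. By (9) and (14),

$$\|\xi_{t+1}^\perp\|\le(1+\alpha\Lambda_t)\|\xi_t^\perp\|+\alpha\sqrt{2\mathcal E_t}.$$

Since $\xi_{t_2}^\perp=0$, this gives $\|\xi_t^\perp\|\le\sqrt2\,e^{340K}\mathcal C_T$ for $t\le T$, as long as the preceding iterates are admissible. Conditions (H0) and (H1) imply $n\le e^K$ and $\zeta\ge e^{-K}$. If $\mathcal C_T\le e^{-CK}$, the bound is at most $1/D$. By induction, all iterates through time $T$ are admissible.

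Taking the inner product of (9) with $\beta$ gives the recursion of Lemma 4, with

$$|\varepsilon_t|\le\alpha\sqrt D\big[(1+\Lambda_t)\|\xi_t^\perp\|+\sqrt{2\mathcal E_t}\big].$$

Summing to $t_3\le1/\alpha$ gives

$$J\le\sqrt{2D}\,(2+340K)e^{340K}\mathcal C_T\le\nu\min\{\zeta,\epsilon\Delta_1^2\}.$$

Condition (i) holds because $h>0$. On $[8,9)$ in a cycle $k\le K$, we have $w^*=1$ and $h\ge\epsilon/(32\eta^2)$, which gives (ii). Thus $U_{t_3}\ge2U_*$.

From $t_3$ onward, $a=\bar a$, $a'=0$ and $b'\ge0$. Since $\|\xi\|_1\le2\bar a$, we have $\vartheta^*=\xi/(2\bar a)$. By (9), $\|\xi_{t+1}-\xi_t\|\le\alpha\sqrt{2\mathcal E_t}$. Hence $U_T\ge2U_*-\sqrt{2D}\,\mathcal C_T\ge U_*$, and Lemma 2(c) applies. ∎

## F PROOFS OF THEOREM 4 AND COROLLARY 1

For a bounded set $\mathcal X$, let $\mathsf w(\mathcal X)=\mathbb E\sup_{x\in\mathcal X}\langle g,x\rangle$, where $g$ is standard Gaussian.

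**Lemma 5.** *Let $\varphi_1,\dots,\varphi_H$ satisfy Assumptions 1 and 2, and let $\alpha\le1/L$. Put $T_i(x)=x-\alpha\nabla\varphi_i(x)$. Let $\mathcal X$ be the set reachable from $x_0$ by repeatedly applying convex combinations of the $T_i$. Then $\mathsf w(\mathcal X)\le(G/\mu)\sqrt{2\log(H+1)}$.*

*Proof.* It suffices to treat a finite union $Y$ of finite trajectories. Let $Y^+=\{x_0\}\cup\bigcup_iT_i(Y)$ and $Z(g)=\max_{p\in Y^+}\langle g,p\rangle$. Then $Y\subseteq\mathrm{conv}\,Y^+$.

Put $h_i=\varphi_i-\frac\mu2\|\cdot\|^2$. For each $p\in Y^+\setminus\{x_0\}$, choose a representation $p=T_i(x)$ with $x\in Y$. Give $p$ the label $i$ and set $\pi_p=\nabla h_i(x)$. Give $x_0$ the label $0$ and set $\pi_{x_0}=-\mu x_0$. In every case, $\|\pi_p\|\le G$.

Let $O_p$ be the set of $g$ for which $p$ is the unique maximizer. These sets partition the space up to a null set. On $O_p$,

$$\mu Z(g)\le-\langle g,\pi_p\rangle.$$

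For $p=x_0$, this is an equality. Otherwise, it follows from $p=(1-\alpha\mu)x-\alpha\pi_p$ and $\langle g,x\rangle\le Z(g)$.

Suppose that $p=T_i(x)$ and $p'=T_i(x')$ are distinct points with label $i$. The function $h_i$ is convex and $(L-\mu)$-smooth. Cocoercivity and $\alpha L\le1$ give

$$\langle\pi_p-\pi_{p'},p-p'\rangle=(1-\alpha\mu)\langle\pi_p-\pi_{p'},x-x'\rangle-\alpha\|\pi_p-\pi_{p'}\|^2\ge0.$$

For $g\in O_p$ and $g'\in O_{p'}$, we also have $\langle g-g',p-p'\rangle>0$. So for every $l>0$, the translates $O_p+l\pi_p$ with a common label are disjoint. Shifting the Gaussian density gives

$$H+1\ge\sum_p\mathbb E\big[\mathbf 1_{O_p}(g)e^{-l\langle g,\pi_p\rangle-l^2\|\pi_p\|^2/2}\big]\ge e^{-l^2G^2/2}\,\mathbb Ee^{l\mu Z(g)}.$$

Apply Jensen's inequality and optimize over $l$. ∎

**Removing finite differences.** Let $\bar x_t$ follow (4) with exact gradients, using the same samples and realized weights as $x_t$. Each exact step is a $(1-\alpha\mu)$-contraction, and $\|\hat\nabla f-\nabla f\|\le Lv\sqrt d/2$. Thus $\|x_t-\bar x_t\|\le\kappa v\sqrt d/2$. Replacing $x_t$ by $\bar x_t$ changes each gradient by at most $C\kappa^2v\sqrt d$.

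**Proof of Theorem 4(a).** We use two published facts.

- For independent uniform signs $\varsigma_i$ and Euclidean vectors $c_i$, $\Pr(\|\sum_i\varsigma_ic_i\|>l)\le2\exp(-l^2/(2\sum_i\|c_i\|^2))$ (Pinelis, 1994, Theorem 3.5).
- Suppose that the increments of a real process on $\mathcal X$ have sub-Gaussian norm at most $\Gamma\|x-x'\|$. With probability at least $1-2e^{-l^2}$, its oscillation is at most $C\Gamma(\mathsf w(\mathcal X)+l\,\mathrm{diam}\,\mathcal X)$. This is Talagrand's comparison inequality (Vershynin, 2018, Theorems 8.5.5 and 8.6.1).

We have $|R_{\rm gen}(x)|\le\max_m\|\nabla f_m(x)-\nabla f_{S,m}(x)\|$. Take an independent sample $S'=\{z_i'\}$, and let $\mathcal X$ be the reachable set for all $2nM$ losses from $S$ and $S'$. This set contains every $\bar x_t$ and is unchanged by swapping $z_i$ with $z_i'$. Symmetrization gives

$$\mathbb E\sup_t|R_{\rm gen}(\bar x_t)|\le\mathbb E\max_m\sup_{x\in\mathcal X}\Big\|\frac1n\sum_i\varsigma_i\big(\nabla f_{z_i,m}(x)-\nabla f_{z_i',m}(x)\big)\Big\|.$$

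Condition on $S$ and $S'$. By the first fact, the displayed norm has sub-Gaussian increments with $\Gamma=CL/\sqrt n$ for each $m$. Its value at $x_0$ has sub-Gaussian norm at most $CG/\sqrt n$. Also $\mathrm{diam}\,\mathcal X\le2G/\mu$. Lemma 5, the second fact and a union bound over $m$ give the bound $C\kappa\sqrt{\log(nM)/n}$. ∎

**Proof of Theorem 4(b).** Here $\bar x_t$ is SGD on the scalar loss $F_z\lambda$. Couple its runs on two neighboring samples by using the same indices. Their distance $\mathsf d_t$ satisfies

$$\mathsf d_{t+1}\le(1-\alpha\mu)\mathsf d_t+2\alpha GI_t,$$

where the $I_t$ are independent Bernoulli$(1/n)$ variables. The mean and variance of the resulting sum give

$$\mathbb E\mathsf d_t^2\le4G^2\Big(\frac1{\mu^2n^2}+\frac\alpha{\mu n}\Big)\le\frac C{n^2}.$$

We use Lei (2023, Theorem 4.4): if replacing one datum changes the gradient of every loss at the output by at most $\epsilon'$ in root mean square, and the gradient variance is at most $G^2$, then the expected norm of the gap between population and empirical gradients is at most $4\epsilon'+G/\sqrt n$. Here $\epsilon'\le C\kappa/n$.

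The initial empirical suboptimality is at most $2G^2/\mu$. Summing the smooth descent inequality gives

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F_S(\bar x_t)\lambda\|^2\le\frac{2G^2}{\mu\alpha T}+2L\alpha G^2.$$

Combine these bounds, using $R_{\rm pop}(x)\le\|\nabla F(x)\lambda\|$ and $L\alpha\le1/n$. ∎

**Proof of Corollary 1.** We have $\kappa^2v\sqrt d\le n^{-1/2}$, $\alpha\le1/(nL)$ and $\alpha T=n$. Theorem 4 gives part 1 and the upper bound in part 2.

For the lower bounds, use (6) with $\rho=0$ and $K=\lceil c^{-1}\log(2nd)\rceil=O(\log n)$. Then (H0) and (H1) hold, and (H2) holds in part 2. On $\mathcal G$, Theorem 2 applies to all $t\ge n^2$, which bounds $\bar R$ and $\mathbb ER_{\rm pop}(x_T)$ from below. Comparison with $\bar x_T$ shows that $R_{\rm opt}(x_T)\le C$ always. Theorem 1 and $\Pr(\mathcal G^c)\le1/n$ then give $\mathbb ER_{\rm opt}(x_T)\le C/n$. This proves part 2.

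In part 3, Cauchy–Schwarz gives $\mathbb E\mathcal C_T\le n^{1-C/2}$. For a sufficiently large exponent, Markov's inequality shows that the premise of Theorem 5 holds with probability at least $1/2$. Since $\mathcal C_t\le\mathcal C_T$, the theorem then applies to every $t\in[n^2,T]$ with probability at least $1/2-1/n$. ∎
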